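# Slow convergence and existence of rates for hybrid extragradient approximants in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arfat et al. proposed two parallel hybrid inertial extragradient algorithms for pseudomonotone equilibrium problems (EP) and fixed point problems (FPP) of demimetric operators, assuming jointly weakly continuous bifunctions. We show that this assumption obstructs rates of convergence on individual problems. Suppose that some solution is interior to the constraints and that no equilibrium set contains a ball of finite codimension. Then both algorithms are arbitrarily slow, for every choice of inertial parameters. For boundedly regular operators and strict relaxation, we also determine exactly which sets of starting points admit a common rate. This criterion applies to the first algorithm without inertia, and to the second when its anchor solves none of the EPs. Finally, consider a single EP with a unique solution, no fixed point constraint and a summable bound on the inertial terms. A rate then exists if and only if the solution is a point of weak-to-norm continuity of the feasible set. For the constraint $0\le p\le1$ in $L^2[0,1]$, this means that the solution is bang-bang.

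**Keywords:** arbitrarily slow convergence; shrinking projection method; inertial extrapolation; equilibrium problem; point of continuity

**Mathematics Subject Classification:** 47H05, 47H10, 47J25, 41A25

## 1. Introduction

The EP of Blum and Oettli [7] gives a common language for optimization, variational inequalities and Nash games. Further constraints are often expressed as an FPP. In infinite dimensions the basic iterations for these problems may converge only weakly, and hybrid projection steps are a standard way to obtain strong convergence.

In 2008, Quoc et al. [16] analysed the extragradient method for the pseudomonotone EP, and Takahashi et al. [20] introduced the shrinking projection method. Anh [1] and Hieu et al. [13] developed hybrid extragradient methods for the EP together with the FPP. In 2022, Arfat et al. [2] added inertial extrapolation and the demimetric operators of [19], with the aim of faster strong convergence. Their theorems assume jointly weakly continuous bifunctions and give no rate.

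Obstructions to rates are well understood for linear data. Alternating projections onto two subspaces converge either linearly or arbitrarily slowly [4, 5]. Related results hold for several subspaces [3], sequences of linear operators [10] and remotest projections [8], while polynomial rates survive on dense sets of starting points [17]. Schock [18] proved arbitrarily slow convergence for linear ill-posed equations, and the link between compactness and ill-posedness is classical [11]. For nonlinear problems, moduli of regularity give rates [14], and specially constructed operators exclude computable ones [15]. To our knowledge, no earlier result decides whether a hybrid extragradient method has a rate on a given nonlinear problem.

It is therefore natural to ask on which problems the conclusions of [2] can be strengthened to $\|p_k-p_*\|=O(\varepsilon_k)$. We allow the null sequence $(\varepsilon_k)$ to depend on the problem and the constant to depend on the starting point. Theorem 3.1 excludes even this for every problem with an interior solution and thin equilibrium sets, whatever the inertia. Theorem 3.3 gives an exact geometric criterion under regularity conditions, for the non-inertial algorithm and for the Halpern variant anchored outside the equilibrium sets. Theorem 3.6 settles the case of one uniquely solvable EP under the inertial rule of [2].

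The use of Baire category and of almost orthogonal series comes from the linear theory [3, 10]. The new difficulty is that the iterates need not depend continuously on the starting point, and a very shallow cut can move them a long way.

Section 2 collects the assumptions and auxiliary results. Section 3 contains the algorithms and the main theorems. Section 4 applies them to concrete sets, including the infinite-dimensional example of [2].

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $B(x,\delta)$ is a closed ball, $\Pi_C$ is the metric projection onto $C$, and $\rightharpoonup$ denotes weak convergence. Null sequences $(\varepsilon_k)$ are positive. An operator $T:\mathcal H\to\mathcal H$ with $Fix(T)\ne\emptyset$ is $\eta$-demimetric, where $\eta<1$, if
$$\langle x-z,x-Tx\rangle\ge\tfrac12(1-\eta)\|x-Tx\|^2,\qquad x\in\mathcal H,\ z\in Fix(T).$$
Let $K\subseteq\mathcal H$ be nonempty, closed and convex. For $g:K\times K\to\mathbb R$, put $EP(g)=\{x\in K:g(x,y)\ge0\ \forall y\in K\}$. We use the hypotheses of [2].

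**Assumption 2.1.** *For all $x,y,z\in K$:*

*(A1) $g(x,y)\ge0$ implies $g(y,x)\le0$;*

*(A2) $g(x,y)+g(y,z)\ge g(x,z)-d_1\|x-y\|^2-d_2\|y-z\|^2$, with constants $d_1,d_2\ge0$;*

*(A3) $g(x_n,y_n)\to g(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $K$;*

*(A4) $g(x,\cdot)$ is convex and subdifferentiable on $K$.*

Conditions (A1) and (A2) give $g(x,x)=0$. It is well known that $EP(g)$ is closed and convex [6].

Let $g_1,\dots,g_M$ satisfy Assumption 2.1 and let $T_1,\dots,T_N$ be $\eta$-demimetric. The problem is to find a point of
$$\Gamma:=F\cap\bigcap_{i=1}^M EP(g_i),\qquad\text{where}\quad F:=K\cap\bigcap_{j=1}^N Fix(T_j).\tag{2.1}$$
We assume $\Gamma\neq\emptyset$. The sets $Fix(T_j)$ are closed and convex [19], hence so are $F$ and $\Gamma$.

The algorithms may evaluate $g_i(x,\cdot)$ at $x\notin K$. We read this as $g_i(\Pi_Kx,\cdot)$. Then (A2) remains true for $x\in\mathcal H$, since $\|\Pi_Kx-y\|\le\|x-y\|$ for $y\in K$.

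Fix $\mu>0$ with $\kappa:=1-2\mu\max\{d_1,d_2\}>0$, and define
$$u_i(x)=\arg\min_{y\in K}\{\mu g_i(x,y)+\tfrac12\|x-y\|^2\},\qquad v_i(x)=\arg\min_{y\in K}\{\mu g_i(u_i(x),y)+\tfrac12\|x-y\|^2\},$$
$$r_i(x)=\big(\|x-u_i(x)\|^2+\|u_i(x)-v_i(x)\|^2\big)^{1/2},\qquad r(x)=\max_i r_i(x)+\operatorname{dist}(x,F).$$
The first lemma is the standard estimate of [1, 16], written for a point $y$ that need not be a solution.

**Lemma 2.2.** *Let $x\in\mathcal H$, $u=u_i(x)$ and $v=v_i(x)$. For every $y\in K$,*
$$\langle x-v,y-v\rangle\le\mu\,[g_i(u,y)-g_i(u,v)],\tag{2.2}$$
$$\|v-y\|^2\le\|x-y\|^2-\kappa r_i(x)^2+2\mu g_i(u,y).\tag{2.3}$$

*Proof.* Inequality (2.2) is the optimality condition for $v$. The condition for $u$ gives $\langle x-u,v-u\rangle\le\mu[g_i(x,v)-g_i(x,u)]$. Adding these and using (A2), we get
$$\langle x-v,y-v\rangle+\langle x-u,v-u\rangle\le\mu g_i(u,y)+\mu d_1\|x-u\|^2+\mu d_2\|u-v\|^2.$$
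Twice the left side equals $\|v-y\|^2-\|x-y\|^2+r_i(x)^2$. ∎

In particular, (A1) gives, for $z\in\Gamma$,
$$\kappa r_i(x)^2\le\|x-z\|^2-\|v_i(x)-z\|^2\le2\|x-z\|\,\|x-v_i(x)\|.\tag{2.4}$$

**Lemma 2.3.** *(1) If $x_n\rightharpoonup x$ and $r_i(x_n)\to0$, then $x\in EP(g_i)$.*

*(2) If $(x_n)\subset K$ is bounded, $(y_n)\subset K$ and $y_n\rightharpoonup y\in\Gamma$, then $\limsup_n g_i(x_n,y_n)\le0$.*

*Proof.* In (1), both $u_i(x_n)$ and $v_i(x_n)$ converge weakly to $x$, so $x\in K$. Pass to the limit in (2.2) using (A3). In (2), along any subsequence with $x_n\rightharpoonup x$ the limit is $g_i(x,y)$, which is nonpositive by (A1). ∎

**Definition 2.4.** (1) A *ball of finite codimension* is a set $x+(Y\cap B(0,\delta))$, where $\delta>0$ and $Y$ is a closed subspace of finite codimension. A set is *thin* if it contains no such ball.

(2) A sequence $(y_n)$ is an *asymptotic solution* if $\operatorname{dist}(y_n,F)\to0$ and it converges weakly to a point of $\Gamma$. A bounded set $Z$ is *tame* if
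$$\limsup_{n\to\infty}\big[\operatorname{dist}(x_n,\Gamma)-\|x_n-y_n\|\big]\le0$$
for every $(x_n)\subset Z$ and every asymptotic solution $(y_n)$.

(3) A point $p\in F$ is a *point of continuity* of $F$ if every sequence in $F$ that converges weakly to $p$ converges strongly.

If $\dim\mathcal H=\infty$, all compact sets and all finite-dimensional sets are thin. Tameness depends only on the pair $(F,\Gamma)$. Singletons are tame by weak lower semicontinuity of the norm, and subsets and closures of tame sets are tame.

**Lemma 2.5.** *Let $E$ be nonempty, bounded, closed, convex and thin. For every closed subspace $Y$ of finite codimension and every $\varepsilon>0$, there is a unit vector $f\in Y$ with $\langle f,z\rangle\le\varepsilon$ for all $z\in E$.*

*Proof.* Otherwise, by separation, the weakly compact convex set $\Pi_YE$ contains $Y\cap B(0,\varepsilon)$. The map $\Pi_Y$ is a finite product of orthogonal projections onto hyperplanes. So it suffices to show that the projection $P$ onto a hyperplane $a^\perp$ preserves thinness of bounded closed convex sets.

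Suppose that $PE$ contains a relatively open ball $U$ of finite codimension. For $y\in U$ write $\{t:y+ta\in E\}=[\psi_-(y),\psi_+(y)]$. The functions $\psi_-$ and $-\psi_+$ are convex and bounded, hence continuous on $U$.

If $\psi_-(y_0)<t<\psi_+(y_0)$ for some $y_0$ and $t$, then $E$ contains $y+ta$ for all $y\in U$ near $y_0$. Otherwise $\psi_-=\psi_+$ is continuous and affine, and its graph is a relatively open subset of a closed affine subspace of finite codimension. In both cases $E$ is not thin. ∎

## 3. Algorithms and convergence analysis

The two algorithms of [2] can be written together. We start them at rest, with $p_0=p_1$, and omit their stopping tests.

---

**Algorithms 1 and 2** [2]

**Initialization:** Fix weights $\alpha_j>0$ with sum $1$, a number $0<a^*\le1-\eta$, an anchor $q\in\mathcal H$ and a null sequence $(\beta_k)\subset(0,1)$. Choose $p_0=p_1\in\mathcal H$ and put $C_1=\mathcal H$.

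**Step 1.** Choose $\xi_k\in[0,1)$ and $\gamma_k\in[a^*,1-\eta]$. Compute
$$\begin{cases}e_k=p_k+\xi_k(p_k-p_{k-1});\\ i_k\in\arg\max_i\|v_i(e_k)-p_k\|,\quad \bar v_k=v_{i_k}(e_k);\\ w_k=\sum_{j=1}^N\alpha_j((1-\gamma_k)Id+\gamma_kT_j)\bar v_k.\end{cases}$$

**Step 2.** Put $\tau_k=0$ in Algorithm 1 and $\tau_k=\beta_k\|q-w_k\|^2$ in Algorithm 2. Compute
$$\phi_k(z)=\|w_k-z\|^2-\|e_k-z\|^2-\tau_k,\qquad C_{k+1}=\{z\in C_k:\phi_k(z)\le0\},\qquad p_{k+1}=\Pi_{C_{k+1}}p_1.$$

---

Expanding $\|e_k-z\|^2$ and $\|\beta_kq+(1-\beta_k)w_k-z\|^2$ shows that these are exactly the sets $C_{k+1}$ of [2].

A *run* is a sequence produced by any choice of $\xi_k$, $\gamma_k$ and the maximizers $i_k$. These choices may use full knowledge of the problem.

We first record some estimates. By (2.3), the demimetric inequality and convexity of $\|\cdot\|^2$,
$$\phi_k(y)\le-s_k-\tau_k+2\mu g_{i_k}(u_{i_k}(e_k),y),\qquad y\in F,\tag{3.1}$$
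where
$$s_k=\kappa r_{i_k}(e_k)^2+\gamma_k(1-\eta-\gamma_k)\sum_j\alpha_j\|\bar v_k-T_j\bar v_k\|^2\ge0.$$
Hence $\Gamma\subseteq C_k$, and the runs are well defined.

Put $\ell_k=\|p_k-p_1\|$ and $D=\operatorname{dist}(p_1,\Gamma)$. The projection inequality gives $\|p_k-z\|^2\le\|p_1-z\|^2-\ell_k^2$ for $z\in C_k$. Therefore
$$\|p_{k+1}-p_k\|^2\le\ell_{k+1}^2-\ell_k^2,\tag{3.2}$$
$$0\le D-\ell_k\le\operatorname{dist}(p_k,\Gamma)\le\|p_k-\Pi_\Gamma p_1\|\le(D^2-\ell_k^2)^{1/2}.\tag{3.3}$$
Together with (2.4) and (3.1), this shows that $p_k,e_k,u_i(e_k),v_i(e_k),w_k$ are uniformly bounded over all runs started in a bounded set.

**Theorem 3.1.** *Suppose that $B(z_0,R)\subseteq F$ for some $z_0\in\Gamma$ and $R>0$, and that every $EP(g_i)$ is thin. Let $(\varepsilon_k)$ be a null sequence.*

*(i) If $(\varepsilon_k)$ is strictly decreasing and $\varepsilon_1<t\le R/4$, there is $p_1$ with $\|p_1-z_0\|=t$ such that every run of either algorithm from $p_1$ satisfies*
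$$\operatorname{dist}(p_k,\Gamma)\ge\varepsilon_k\qquad\text{for all }k\ge1.$$

*(ii) For all $p_1\in B(z_0,R/4)$ outside a meagre set, every run from $p_1$ satisfies $\limsup_k\operatorname{dist}(p_k,\Gamma)/\varepsilon_k=\infty$.*

The case $k=1$ shows that $t\ge\varepsilon_1$ is necessary in (i). The proof rests on the following lemma, a proximal form of the classical relation between weak continuity and compact gradients [21].

**Lemma 3.2.** *If $0\in\Gamma$ and $B(0,R)\subseteq K$, there is a compact, convex and symmetric set $Q$ containing $x-v_i(x)$ for all $x\in B(0,R/2)$ and all $i$.*

*Proof.* Let $\|x_n\|\le R/2$, and put $u_n=u_i(x_n)$, $v_n=v_i(x_n)$ and $h_n=x_n-v_n$. By (2.4), $(u_n)$ is bounded, $\|v_n\|\le R/2$ and $\|h_n\|\le R$. Pass to a subsequence along which all three converge weakly, with $h_n\rightharpoonup h$.

The points $y_n=v_n+(h_n-h)/4$ lie in $B(0,R)\subseteq K$ and have the same weak limit as $v_n$. By (2.2) and (A3),
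$$\tfrac14\langle h_n,h_n-h\rangle\le\mu[g_i(u_n,y_n)-g_i(u_n,v_n)]\to0.$$
Thus $h_n\to h$, and the vectors $x-v_i(x)$ form a relatively compact set. Its closed convex symmetric hull is compact by Mazur's theorem. ∎

**Proof of Theorem 3.1.** Translate so that $z_0=0$, and consider only starting points with $\|p_1\|\le R/4$. Then $\|p_k\|\le R/4$ and $\|p_k-p_{k-1}\|\le R/4$, so $\|\bar v_k\|\le\|e_k\|\le R/2$. Consequently $\bar v_k\in F$ and $w_k=\bar v_k$. The affine function $\phi_k$ has gradient $2(e_k-\bar v_k)\in2Q$. Put $\Lambda(\rho)=R^2/(\kappa\rho^2)$.

**Step 1.** *If $r_{i_l}(e_l)\ge\rho>0$ for all $l\le k$, then $p_{k+1}$ and $e_{k+1}$ lie in $p_1+\Lambda(\rho)Q$.*

The optimality conditions for projection onto the polyhedron $C_{k+1}$ give multipliers $\lambda_l\ge0$ with
$$p_1-p_{k+1}=\sum_{l\le k}\lambda_l\nabla\phi_l,\qquad \lambda_l\phi_l(p_{k+1})=0.$$
By (3.1), $\phi_l(0)\le-\kappa\rho^2$. Hence
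$$\kappa\rho^2\sum_l\lambda_l\le\sum_l\lambda_l[\phi_l(p_{k+1})-\phi_l(0)]=\langle p_1-p_{k+1},p_{k+1}\rangle\le\frac{\|p_1\|^2}4\le\frac{R^2}{64}.$$
So $p_{k+1}-p_1\in\frac1{32}\Lambda(\rho)Q$, and the same holds for $p_k-p_1$. The claim follows from
$$e_{k+1}-p_1=(1+\xi_{k+1})(p_{k+1}-p_1)-\xi_{k+1}(p_k-p_1).$$

**Step 2.** *Construction of an orthonormal system.*

Fix $\theta\in(0,1/2)$, positive numbers $a_1,a_2,\dots$ and a vector $c$. Put $E_i=EP(g_i)\cap B(0,R)$ and $\rho_0=1$. Given $\rho_{k-1}$, choose successively unit vectors $f_{k,1},\dots,f_{k,M}$, orthogonal to $c$ and to all vectors chosen earlier, such that
$$\langle f_{k,i},z\rangle\le\theta a_k\qquad\text{for all }z\in E_i\cup\Lambda(\rho_{k-1})Q.\tag{3.4}$$
This is possible by Lemma 2.5, with $Y$ also taken orthogonal to a finite $\theta a_k$-net of $\Lambda(\rho_{k-1})Q$.

The set
$$W_{k,i}=\{x\in B(0,R/2):\langle f_{k,i},x\rangle\ge(1-\theta)a_k\}$$
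is weakly compact and disjoint from $EP(g_i)$. By Lemma 2.3(1), we can choose $\rho_k\in(0,\rho_{k-1}]$ such that $r_i\ge\rho_k$ on $W_{k,i}$ for every $i$. This construction does not refer to any run.

**Step 3.** *If $\langle f_{l,i},p_1\rangle\ge a_l$ for all $l\le m$ and all $i$, then every run from $p_1$ satisfies*
$$\operatorname{dist}(p_k,\Gamma)^2\ge(1-2\theta)^2M\sum_{l=k}^ma_l^2,\qquad k\le m.\tag{3.5}$$

We show by induction that $p_k,e_k\in p_1+\Lambda(\rho_{k-1})Q$ for $k\le m$. This is clear for $k=1$. If it holds up to $k$, then (3.4) and the symmetry of $Q$ give $e_l\in W_{l,i}$ for all $l\le k$ and all $i$. Thus $r_{i_l}(e_l)\ge\rho_k$, and Step 1 gives the assertion for $k+1$.

The point $z=\Pi_\Gamma p_k$ has $\|z\|\le\|p_k\|$, so it belongs to every $E_i$. The sets $\Lambda(\rho_l)Q$ increase with $l$. Hence (3.4) gives, for $k\le l\le m$,
$$\langle f_{l,i},p_k-z\rangle=\langle f_{l,i},p_1\rangle-\langle f_{l,i},p_1-p_k\rangle-\langle f_{l,i},z\rangle\ge(1-2\theta)a_l.$$
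Bessel's inequality yields (3.5).

**Step 4.** *Proof of (i).*

Take $c=0$, and define $\theta$ and $a_k$ by
$$1-2\theta=\varepsilon_1/t,\qquad(1-2\theta)^2Ma_k^2=\varepsilon_k^2-\varepsilon_{k+1}^2.$$
The point $p_1=\sum_{k,i}a_kf_{k,i}$ has norm $t$. Letting $m\to\infty$ in (3.5) proves (i).

**Step 5.** *Proof of (ii).*

Fix an integer $n\ge1$ and a ball $B(c,2\delta)\subseteq B(0,R/4)$. Choose $m\ge n$ with $n\varepsilon_m<\delta/4$. Apply Step 2 with $\theta=1/4$ and with numbers $a_l$ satisfying $Ma_m^2=\delta^2/4$ and $M\sum_{l\le m}a_l^2<\delta^2$.

The conditions $\|p_1-c\|<2\delta$ and $\langle f_{l,i},p_1\rangle>a_l$, for all $l\le m$ and all $i$, define an open set. It contains $c+2\sum_{l\le m}\sum_ia_lf_{l,i}$. By (3.5), every run started in it has $\operatorname{dist}(p_m,\Gamma)\ge\delta/4>n\varepsilon_m$.

Thus, on a dense open subset of $B(0,R/4)$, every run has $\operatorname{dist}(p_m,\Gamma)>n\varepsilon_m$ for some $m\ge n$. Intersecting these sets over $n$ proves (ii). ∎

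We now drop the interior and thinness assumptions. A run is of *type (N)* if it is a run of Algorithm 1 with $\xi_k\equiv0$. It is of *type (H)* if it is a run of Algorithm 2, with any inertia, and $q\notin\bigcup_iEP(g_i)$.

**Theorem 3.3.** *Assume the following conditions:*

*(R1) $\gamma_k\le b^*$ for a fixed $b^*\in[a^*,1-\eta)$;*

*(R2) $\operatorname{dist}(x_n,F)\to0$ for every bounded $(x_n)\subset K$ with $\max_j\|x_n-T_jx_n\|\to0$.*

*Then $p_k\to\Pi_\Gamma p_1$ uniformly over all runs started in a tame set. Moreover, for every $X\subseteq\mathcal H$ the following are equivalent:*

*(a) there is a null sequence $(\varepsilon_k)$ such that every run started in $X$ has $\|p_k-\Pi_\Gamma p_1\|=O(\varepsilon_k)$;*

*(b) there is a null sequence $(\varepsilon_k)$ such that from each point of $X$ some run of type (N) or (H) has $\operatorname{dist}(p_k,\Gamma)=O(\varepsilon_k)$;*

*(c) $X$ is a countable union of tame sets.*

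The implied constants may depend on $p_1$. Condition (R2) is a form of bounded regularity [9]. It holds, for example, when every $T_j$ is $Id$ or $\Pi_K$.

*Proof.* We work with sequences of runs, indexed by $n$, whose starting points $p_1^n$ are bounded. The superscript $n$ is often suppressed. By Lemma 2.3(1), any bounded sequence along which $r\to0$ has a subsequence that is an asymptotic solution.

**Step 1.** *If $s_l\to0$ and $\|e_l-p_l\|\to0$ for some indices $l=l_n$, then $r(e_l)\to0$.*

By (R1), $\|\bar v_l-e_l\|\to0$ and $\|\bar v_l-T_j\bar v_l\|\to0$ for every $j$. So $\operatorname{dist}(e_l,F)\to0$ by (R2). The choice of $i_l$ gives
$$\|v_i(e_l)-e_l\|\le\|\bar v_l-p_l\|+\|p_l-e_l\|\to0$$
for every $i$. Now (2.4) gives $r_i(e_l)\to0$.

**Step 2.** *Convergence is uniform on a tame set $Z$.*

Otherwise, by (3.3), there are runs started in $Z$, indices $k_n\to\infty$ and $\delta>0$ with $D-\ell_{k_n}\ge\delta$. By (3.2), some $l=l_n\in[k_n/2,k_n]$ satisfies
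$$\|p_l-p_{l-1}\|^2+\|p_{l+1}-p_l\|^2\le4D^2/k_n\to0.$$
Thus $e_l-p_l\to0$ and $e_l-p_{l+1}\to0$. Since $\phi_l(p_{l+1})\le0$ and $\tau_l\to0$, also $w_l-e_l\to0$. Applying (3.1) at a point of $\Gamma$ gives $s_l\to0$.

By Step 1, a subsequence of $(e_l)$ is an asymptotic solution. However, $\|p_1-e_l\|\le\ell_{k_n}+o(1)\le D-\delta+o(1)$, which contradicts tameness.

**Step 3.** *Let the runs be of type (N) or (H), with $\inf_nr(p_1^n)>0$. For every $k$ and every asymptotic solution $(y_n)$, we have $y_n\in C_k^n$ for all large $n$.*

We use induction on $k$, for all such sequences at once. The case $k=1$ is trivial. Assume the assertion for $k$. We claim that
$$\liminf_{n\to\infty}(s_k^n+\tau_k^n)>0.\tag{3.6}$$
If not, pass to a subsequence along which $s_k+\tau_k\to0$, the type is constant, and $i_k=i$ is constant.

For type (H), $w_k\to q$ because $\beta_k>0$ is fixed. Since $s_k\to0$, we get $w_k-\bar v_k\to0$ and $r_i(e_k)\to0$, so $e_k\to q$. Lemma 2.3(1) gives $q\in EP(g_i)$, a contradiction.

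For type (N), Step 1 gives $r(p_k^n)\to0$. Along a further subsequence $(p_k^n)$ is an asymptotic solution, and so is $p_k^n+\frac1n(p_1^n-p_k^n)$. By the induction hypothesis, the latter point lies in $C_k^n$ for large $n$. Since $p_k^n$ is the point of $C_k^n$ nearest to $p_1^n$, this forces $p_k^n=p_1^n$. That contradicts $\inf_nr(p_1^n)>0$, and (3.6) is proved.

By (3.1), (3.6) and Lemma 2.3(2), $\limsup_n\phi_k^n(\Pi_Fy_n)<0$. The gradients of $\phi_k^n$ are bounded and $y_n-\Pi_Fy_n\to0$. Hence $y_n\in C_{k+1}^n$ for large $n$.

**Step 4.** *Let $Z$ be bounded with $\inf_Zr>0$, and fix a run of type (N) or (H) from each point of $Z$. If $\operatorname{dist}(p_k,\Gamma)\to0$ uniformly over these runs, then $Z$ is tame.*

Let $(p_1^n)\subset Z$ and let $(y_n)$ be an asymptotic solution. For fixed $k$ and large $n$, Step 3 gives $\ell_k^n\le\|p_1^n-y_n\|$. By (3.3),
$$\limsup_n\big[\operatorname{dist}(p_1^n,\Gamma)-\|p_1^n-y_n\|\big]\le\sup_n\operatorname{dist}(p_k^n,\Gamma).$$
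Now let $k\to\infty$.

**Step 5.** *The equivalences.*

Clearly (a) implies (b). Under (b), fix the corresponding runs and put
$$Z_m=\{p_1\in X:\|p_1\|\le m,\ r(p_1)\ge1/m,\ \operatorname{dist}(p_k,\Gamma)\le m\varepsilon_k\ \forall k\}.$$
These sets are tame by Step 4. They cover $X\setminus\Gamma$, because $r>0$ outside $\Gamma$. Bounded subsets of $\Gamma$ are trivially tame, so (c) follows.

Finally, let $X=\bigcup_mZ_m$ with each $Z_m$ tame. Let $\varepsilon_{m,k}$ be the supremum of $\|p_k-\Pi_\Gamma p_1\|$ over runs started in $Z_m$. By Step 2, the sequence $\varepsilon_k=2^{-k}+\sum_m2^{-m}\min\{1,\varepsilon_{m,k}\}$ is null, and it satisfies (a). ∎

**Corollary 3.4.** *Assume (R1), (R2) and $\Gamma=\{p_*\}$. If $p_*$ is a point of continuity of $F$, then all runs converge uniformly on bounded sets of starting points. Otherwise, for every null sequence $(\varepsilon_k)$, the starting points of runs of type (N) or (H) with $\|p_k-p_*\|=O(\varepsilon_k)$ form a meagre set.*

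*Proof.* In the first case every asymptotic solution converges strongly to $p_*$, so all bounded sets are tame.

In the second case, convexity of $F$ gives $a>0$ and vectors $h_n$ with
$$p_*+h_n\in F,\qquad h_n\rightharpoonup0,\qquad\|h_n\|=a.\tag{3.7}$$
For $c\in\mathcal H$ and $\lambda\in(0,1]$, put $x_n=c+\lambda h_n$ and $y_n=p_*+\lambda h_n$. Then $\|x_n-y_n\|=\|c-p_*\|$, whereas $\|x_n-p_*\|^2\to\|c-p_*\|^2+\lambda^2a^2$. So no ball is tame, and every tame set is nowhere dense. Apply (b)⇒(c). ∎

**Corollary 3.5.** *Let $K=\mathcal H$ and $T_j=Id$ for all $j$. A bounded set $Z$ is tame if and only if $(Id-\Pi_\Gamma)Z$ is relatively compact. Hence (a) and (b) hold for $X=\mathcal H$ if and only if countably many compact sets cover the set $(Id-\Pi_\Gamma)\mathcal H$ of normals to $\Gamma$. They fail whenever $\Gamma$ is bounded and $\dim\mathcal H=\infty$.*

*Proof.* Here (R2) is trivial and $\gamma_k$ has no effect, so we may assume (R1). For $x_n\in Z$ write $z_n=\Pi_\Gamma x_n$ and $h_n=x_n-z_n$. If $y_n\rightharpoonup y\in\Gamma$, then $\langle h_n,z_n-y\rangle\ge0$ gives
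$$\|x_n-y_n\|^2\ge\|h_n\|^2+2\langle h_n,y-y_n\rangle.$$
The last term tends to zero if $(h_n)$ is relatively compact. This proves one implication.

If $(Id-\Pi_\Gamma)Z$ is not relatively compact, choose $x_n$ with $h_n\rightharpoonup h$, $\lim\|h_n\|>\|h\|$ and $z_n\rightharpoonup z\in\Gamma$. Then $y_n=x_n-h\rightharpoonup z$ and $\|x_n-y_n\|=\|h\|$, so $Z$ is not tame.

The criterion now follows from Theorem 3.3. If $\Gamma$ is bounded, every continuous linear functional attains its maximum on $\Gamma$, so every vector is a normal. By Baire's theorem, an infinite-dimensional $\mathcal H$ is not a countable union of compact sets. ∎

For a single EP, the same point-of-continuity criterion governs the inertial Algorithm 1. We use the rule of [2, Remark 3.6], which ensures
$$\xi_k\|p_k-p_{k-1}\|\le\sigma_k\quad\text{for a prescribed positive sequence with }\textstyle\sum_k\sigma_k<\infty.\tag{3.8}$$

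**Theorem 3.6.** *Let $M=1$, $T_j=Id$ for all $j$, and $EP(g_1)=\{p_*\}$.*

*(i) If $p_*$ is a point of continuity of $K$, then all runs converge uniformly on bounded sets of starting points.*

*(ii) Otherwise, for every null sequence $(\varepsilon_k)$ and every summable $(\sigma_k)$, there is $p_1\in K$ such that every run of either algorithm from $p_1$ obeying (3.8) has $\|p_k-p_*\|\ge\varepsilon_k$ for all large $k$.*

*Proof.* Part (i) follows from Corollary 3.4. For (ii), translate so that $p_*=0$ and take $(h_n)$ as in (3.7). Put
$$Y_n=\overline{\operatorname{conv}}\big(\{0\}\cup\{h_m:m\ge n\}\big)\subseteq K,\qquad L_k=\max_{l\le k}\max\{\ell_l,\|e_l-p_1\|\}.$$

**Step 1.** *Given $k$ and $\delta>0$, for all sufficiently large $n$ every run with $\|p_1\|\le a$ satisfies*
$$\ell_{k+1}\le\max\{\|p_1-y\|,L_k\}+\delta,\qquad y\in Y_n.\tag{3.9}$$

Otherwise there is a sequence of runs and points $y_n\in Y_n$ violating (3.9). Note that $y_n\rightharpoonup0$. Pass to a subsequence along which $r_1(e_l^n)$ converges for each $l\le k$, and let $J$ be the set of indices for which the limit is zero. Write $u_l^n=u_1(e_l^n)$. For $l\in J$ we have $u_l^n-e_l^n\to0$, and $u_l^n\rightharpoonup0$ by Lemma 2.3(1).

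Let $P_n$ be the convex hull of $y_n$ and the points $u_l^n$ with $l\in J$. Ky Fan's inequality [12] says that a continuous bifunction on a compact convex set, convex in its second variable and zero on the diagonal, has an equilibrium point. Let $y_n'$ be such a point for $g_1$ on $P_n$.

For $l\in J$, (A1) gives $g_1(u_l^n,y_n')\le0$, so $\phi_l^n(y_n')\le0$ by (3.1). Also $y_n'\rightharpoonup0$, since it is a convex combination of at most $k+1$ weakly null sequences. For the remaining $l\le k$, (3.1) and Lemma 2.3(2) therefore give $\phi_l^n(y_n')<0$ for large $n$. Thus $y_n'\in C_{k+1}^n$, and
$$\ell_{k+1}\le\|p_1-y_n'\|\le\max\{\|p_1-y_n\|,L_k\}+o(1),$$
a contradiction.

**Step 2.** *Choice of the starting point.*

Put $\Delta_j=4^{-j-1}a$. Choose integers $1<k_1<k_2<\cdots$ such that
$$\sum_{k>k_j}\sigma_k\le\Delta_{j+1}/2,\qquad\varepsilon_k\le\Delta_{j+2}\quad(k\ge k_j),$$
and put $\delta_j=2^{-k_j}\Delta_j$.

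Let $x_0=0$ and $x_j=x_{j-1}+2^{-j}h_{n_j}$. We choose the increasing indices $n_j$ so large that:

- (3.9) holds with $n=n_j$ and $\delta=\delta_j$ for all $k<k_j$;
- $\|x_j\|^2-\|x_{j-1}\|^2\ge4^{-j}a^2/2$, which is possible because $h_n\rightharpoonup0$.

Since $\|x_j\|\le a$, we get $\|x_j\|-\|x_{j-1}\|\ge\Delta_j$. Put $p_1=\lim_jx_j\in K$. Then $p_1-x_{j-1}\in Y_{n_j}$, so
$$\ell_{k+1}\le\max\{\|x_{j-1}\|,L_k\}+\delta_j,\qquad k<k_j.\tag{3.10}$$

**Step 3.** *We have $L_{k_j}\le\|x_j\|$ for all $j\ge1$.*

By (3.2) and (3.8), $\|e_{k+1}-p_{k+1}\|\le\min\{\ell_{k+1},\sigma_{k+1}\}$. For $k<k_1$, (3.10) gives $L_{k+1}\le2(L_k+\delta_1)$. Since $L_1=0$, we obtain $L_{k_1}\le2^{k_1}\delta_1=\Delta_1\le\|x_1\|$.

For $j\ge2$, iterate (3.10) from $k_{j-1}$ to $k_j$ and use the induction hypothesis:
$$L_{k_j}\le\|x_{j-1}\|+k_j\delta_j+\sum_{k>k_{j-1}}\sigma_k\le\|x_{j-1}\|+\Delta_j\le\|x_j\|.$$

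Consequently, for $k_j\le k\le k_{j+1}$,
$$\|p_k\|\ge\|p_1\|-L_{k_{j+1}}\ge\|x_{j+2}\|-\|x_{j+1}\|\ge\Delta_{j+2}\ge\varepsilon_k.\qquad∎$$

**Remark 3.7.** No convergence theorem of [2] is used above. The slow runs of Theorems 3.1 and 3.6 do converge strongly to a solution. They coincide with runs for $T_j=Id$, and Theorem 3.3 applies to the tame set $\{p_1\}$.

## 4. Examples and results

In Examples 4.1–4.3 we take $M=1$ and $T_j=Id$.

**Example 4.1.** If $\mathcal H$ is separable, every nonempty closed convex set $\Gamma\subseteq K$ occurs as a solution set. Write $\Gamma=\bigcap_n\{x:\langle a_n,x\rangle\le c_n\}$ with $\|a_n\|\le1$, and put
$$\psi(x)=\sum_n2^{-n}\max\{0,\langle a_n,x\rangle-c_n\}^2,\qquad g(x,y)=\psi(y)-\psi(x).$$
The series converges uniformly on bounded sets, so $\psi$ is convex and weakly sequentially continuous. Hence $g$ satisfies Assumption 2.1, and $EP(g)=\Gamma$.

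**Example 4.2.** Let $g$ satisfy Assumption 2.1 and have a unique solution $p_*$. For bounded $K$, this includes $g(x,y)=\langle Ax+b,y-x\rangle$ with $A$ linear, compact and strictly monotone. Under (3.8), Theorem 3.6 decides whether one rate holds for all starting points.

| Feasible set $K$ | A rate exists |
|---|---|
| unit ball of $\ell^2$ | if and only if $p_*$ lies on the unit sphere |
| $\{p\in L^2[0,1]:0\le p\le1\}$ | if and only if $p_*\in\{0,1\}$ almost everywhere |
| $\ell^2$ or its positive cone | never |

The first and third rows follow from the Kadec–Klee property and from the sequences $p_*+\delta f_n$, where $(f_n)$ is the standard basis.

For the second row (compare [22]), if $p_*\in\{0,1\}$ almost everywhere, then $\|y-p_*\|^2\le\langle1-2p_*,y-p_*\rangle$ for $y\in K$. So $p_*$ is a point of continuity. Otherwise $\Omega=\{\delta\le p_*\le1-\delta\}$ has positive measure for some $\delta>0$. If $\omega_n$ are the Rademacher functions, then $p_*+\delta\mathbf 1_\Omega\omega_n\in K$ converges to $p_*$ weakly but not strongly.

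**Example 4.3.** The alternative between uniform and arbitrarily slow convergence, known for subspaces [5], can fail when the solution is not unique. Let $K=\ell^2$ and $\Gamma=\{x:|x_n|\le1\ \forall n\}$. All normals to $\Gamma$ are finitely supported, so Corollary 3.5 gives one rate valid for all starting points.

However, $Z=\{2f_1+2f_n:n\ge2\}$ is not tame, since its normals are $f_1+f_n$. Its weak closure misses $\Gamma$, so $\inf_Zr>0$. By Step 4 in the proof of Theorem 3.3, runs of type (N) do not converge uniformly on $Z$.

**Example 4.4.** In [2, Example 4.3], $F=K$ is the unit ball of $L^2[0,1]$ and $g_i(x,y)=\langle x^+/i,y-x\rangle$. Testing with $y=0$ shows that each $EP(g_i)$ is $E=\{x\in K:x\le0\}$. Thus $\Gamma=E$, rather than $\{0\}$ as stated there.

The set $E$ is thin. Indeed, if $x+(Y\cap B(0,\delta))\subseteq E$, then $|y|\le|x|$ almost everywhere for all $y\in Y\cap B(0,\delta)$. The unit vectors $h_n=\sqrt n\,\mathbf 1_{[0,1/n]}$ are weakly null, so $\|\Pi_Yh_n\|\to1$. This contradicts $\delta\|\Pi_Yh_n\|^2=\langle\delta\Pi_Yh_n,h_n\rangle\le\langle|x|,h_n\rangle\to0$.

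By Theorem 3.1, every family satisfying Assumption 2.1 with these constraints and equilibrium sets is arbitrarily slow. The bifunctions tested in [2] are not such a family. They violate (A3), because $\omega_n\rightharpoonup0$ while $g_i(\omega_n,0)=-1/(2i)$.

**Example 4.5.** Condition (A3) cannot be removed from Theorem 3.1. Let $K=\mathcal H=\ell^2$, $T_j=Id$, $g(x,y)=\langle x,y-x\rangle$ and $0<\mu<1$. Then (A1), (A2) and (A4) hold, $g(\cdot,y)$ is weakly upper semicontinuous, and $EP(g)=\{0\}$ is thin. Here $v_1(x)=(1-\mu+\mu^2)x$. The non-inertial Algorithm 1 gives $p_{k+1}=(1-\mu(1-\mu)/2)p_k$, so it converges linearly from every point.

## 5. Conclusions

Joint weak continuity, which is used in [2] to identify the limit, also restricts the speed of convergence. On every problem with an interior solution and thin equilibrium sets, no inertial rule gives either algorithm a rate. Under (R1) and (R2), the existence of a rate for runs of types (N) and (H) depends only on the sets $F$ and $\Gamma$. For Algorithm 1 with nonzero inertia, we have proved that this criterion is sufficient, and we have proved lower bounds in the settings of Theorems 3.1 and 3.6. Whether the criterion is necessary for that algorithm in general remains open.
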